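# Almost Linear-Size Formulations for Geometric Packing LPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP relaxation of Independent Set for $n$ shapes in the plane has a constraint at every point, and $\Theta(n^2)$ of these constraints can be needed. Chekuri, Har-Peled and Quanrud approximate its optimum for disks in nearly linear time by never writing it down. We ask whether it can instead be replaced by a single small LP, fixed in advance, that approximates the whole feasible region.

We show that it can for disks, fat triangles, and all convex fat shapes of constant description complexity. For $L$-bit input and relative error $\varepsilon$ with $L/\varepsilon=n^{o(1)}$, there is an extended formulation with $n^{1+o(1)}$ inequalities. The previous bound was the trivial $O(n^2)$. We also prove unconditional lower bounds. Already for congruent disks, exact formulations can need $n^{2-o(1)}$ inequalities, and almost linear size requires $1/\varepsilon=n^{o(1)}$. For segments, which are not fat, $\Omega(n^{2-\delta})$ inequalities can be needed at a constant error depending on $\delta$. Our bounds count inequalities, and we make no claim about running time.

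## 1. Introduction

In geometric Independent Set we are given a family $R$ of $n$ weighted ranges in the plane, and we seek a heaviest disjoint subfamily. The standard relaxation optimizes over the polytope

$$Q(R)=\Big\{x\in\mathbb R^R_{\ge0}\ :\ \sum_{r\ni p}x_r\le1\ \text{ for all }p\in\mathbb R^2\Big\}.$$

For disks, Chan and Har-Peled [7] round its points with a constant factor loss. The polytope is specified by $O(n)$ numbers, but it can have $\Theta(n^2)$ facets.

**Implicit LPs in geometry.** Chekuri, Har-Peled and Quanrud [15, Theorem 2.3] avoid this quadratic cost. For a given objective, they compute a $(1-\varepsilon)$-approximate optimum for disks in $\widetilde O(n/\varepsilon^4)$ time. Their algorithm works with $\widetilde O(n)$ points at a time, and resamples them as its multiplicative weights change. Bhore and Chan [16] develop related algorithms for other geometric problems.

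**Limitations of previous work.** Such algorithms choose their constraints after seeing the objective, and so give no small description of $Q(R)$. For fat ranges, a folklore description with $O(n)$ inequalities bounds the total weight of each range and its larger neighbors, but it loses a constant factor. For small $\varepsilon$ we know of no subquadratic bound, and the following question does not seem to have been asked.

> *How many inequalities does an LP need in order to approximate $Q(R)$ within a factor $1-\varepsilon$?*

**Our contributions.** For convex fat ranges of constant complexity and moderate bit length, we determine the exponent of $n$ for both constant error and zero error.

(A) *Approximate formulations.* With auxiliary variables, $n^{1+o(1)}$ inequalities suffice. The ranges may have very different sizes and are not perturbed. For constant $\varepsilon$ and $O(\log n)$-bit input, the bound is $n\,2^{O((\log\log n)^2)}$.

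(B) *Exact formulations.* Congruent disks can require $n^{2-o(1)}$ inequalities, so the obvious formulation is essentially optimal. Any polynomially small error already forces an exponent above $1$.

(C) *The hypotheses.* Result (A) fails without auxiliary variables, and it fails without fatness.

**Side constraints.** The formulation in (A) depends only on $R$ and $\varepsilon$, so it serves all objectives and all the side constraints considered in [15]. If a point of $Q(R)$ satisfies $Ax\le\mathbb 1$ and $Bx\ge\mathbb 1$, then the formulation has a point with $Ax\le\mathbb 1$ and $Bx\ge(1-\varepsilon)\mathbb 1$. All of its points satisfy the geometric constraints exactly.

## 2. Background and formal statement of results

**Definition 2.1.** An *$\varepsilon$-formulation* for $R$ is a system of linear equations and inequalities, in $x$ and auxiliary variables, whose projection $Q'$ onto $x$ satisfies $(1-\varepsilon)Q(R)\subseteq Q'\subseteq Q(R)$. Its *size* is its number of inequalities. The least possible size is $\mathrm{xc}_\varepsilon(R)$.

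This is the usual notion of approximate extension complexity [1, 8]. We assume $n\ge2$ and $\varepsilon\le1/2$ throughout. Since $Q'$ is an $n$-dimensional polytope, $\mathrm{xc}_\varepsilon(R)\ge n$.

**Definition 2.2.** A family $R$ is *fat* if every $r\in R$

- is compact and convex,
- contains a disk of radius $\alpha\operatorname{diam}(r)>0$, for a constant $\alpha$, and
- is defined by a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$.

It has *bit length* $L\ge1$ if all coefficients are integers of absolute value at most $2^L$.

We use two standard consequences of quantifier elimination and root bounds.

**Fact 2.1** ([5]). *Consider first-order formulas over the reals of constant length and degree.*

*(i) A function of one variable defined by such a formula, with arbitrary real coefficients, has $O(1)$ intervals of monotonicity and $O(1)$ intervals of constant sign.*

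*(ii) If the coefficients are integers of absolute value at most $2^L$, a nonzero number defined by such a formula has absolute value between $2^{-O(L)}$ and $2^{O(L)}$.*

### 2.1. Results

**Theorem 2.1.** *Let $R$ be a fat family of $n$ ranges with bit length $L$, let $\varepsilon>0$, and put $\Lambda=(L\log n)/\varepsilon$. Then*

$$\mathrm{xc}_\varepsilon(R)\le n\cdot\Lambda^{O(\log(2+\log n/\log\Lambda))}.$$

*This is $n^{1+o(1)}$ whenever $L/\varepsilon=n^{o(1)}$. If all diameters are within a constant factor of each other, the bound holds for arbitrary real coefficients with $\Lambda=(\log n)/\varepsilon$.*

**Remark 2.1.** The same bound holds for the numbers of variables and of independent equations in our formulation. The equations may be dense and have real coefficients. Thus the theorem does not give a faster algorithm than [15].

**Theorem 2.2.** *For every $\delta\in(0,1)$ there are $C,\varepsilon_0>0$ such that the following hold for all $n$. Hidden constants depend only on $\delta$.*

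*(a) For every $\varepsilon\in[0,1/2]$ there is a family $R$ of $n$ congruent disks, of bit length $O(\log n)$, with*

$$\mathrm{xc}_\varepsilon(R)=\Omega\big(n\cdot\min\{n,1/\varepsilon\}^{1-\delta}/\log^Cn\big).$$

*(b) There is a family $R$ of $n$ segments with $\mathrm{xc}_{\varepsilon_0}(R)=\Omega(n^{2-\delta})$.*

Together, the two theorems say exactly when almost linear size is possible.

**Corollary 2.1.** *Among families of $n$ disks of bit length $\log^2n$, the largest value of $\mathrm{xc}_\varepsilon$ is $n^{1+o(1)}$ if and only if $1/\varepsilon=n^{o(1)}$. For $\varepsilon=0$ it is $n^{2-o(1)}$.*

Finally, no choice of inequalities in the original variables can give Theorem 2.1.

**Proposition 2.1.** *There are $n$ congruent disks for which every $\varepsilon$-formulation with $\varepsilon<1/6$ and no auxiliary variables has size $\Omega(n^2)$.*

### 2.2. Technical ideas and other related work

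Extended formulations correspond to communication protocols with nonnegative outputs that compute slacks exactly in expectation [1, 9]. See [14, 17] for applications to covering and packing. Here one player holds a point and the other holds a packing. If the first player names a boundary curve through the point, what remains are comparisons along that curve. These have cheap randomized protocols, based on binary search with fingerprints [3].

There are two obstacles. First, these protocols make errors, and approximating a matrix entrywise does not bound its nonnegative rank [12]. The LP must itself certify that errors are rare. We arrange this in Section 3 by computing fingerprints one variable at a time, as in the sum-check protocol [2].

Second, the boundary of a large range can meet very many small ranges of a packing, and the errors then accumulate. In Section 4 we smooth the depth function through a sequence of scales. Each step is charged to the smallest nearby range, which has few larger neighbors in the packing.

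Our lower bound uses the junta argument of Chan, Lee, Raghavendra and Steurer [12] (see also [13]), applied to the unique disjointness polynomial of [10]. The new ingredient is a planar embedding that loses almost nothing in the exponent. Simulating a line by two halfplanes or large disks is familiar from 3SUM reductions [4, 6]. Proposition 2.1 uses the hiding sets of [11].

### 2.3. Reduction to shallow multisets

Let $R$ be fat. Let $P$ consist of the lexicographically smallest points of the nonempty sets $r\cap r'$, where $r=r'$ is allowed. Then $|P|\le n^2$.

Every nonempty intersection of ranges contains a point of $P$. Indeed, let $p$ be its lexicographically smallest point. Apply Helly's theorem to these ranges and the convex set of points preceding $p$. Two of the ranges already have no common point preceding $p$, so $p\in P$. Hence the constraints at $P$ define $Q(R)$.

For a multiset $S$ of ranges, let $u_S(p)$ count its members containing $p$. Fix

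$$\kappa=\lceil C_0\varepsilon^{-2}\log(n/\varepsilon)\rceil,\qquad K=\lceil(1+\varepsilon/4)\kappa\rceil+1,$$

where $C_0$ is a large constant. Call $S$ *shallow* if $u_S\le K$ everywhere.

**Lemma 2.1.** *Let $\mathcal G$ be a set of nonnegative functions on $P$ whose cone contains $K+1-u_S$ for every shallow $S$. Then $\mathrm{xc}_\varepsilon(R)\le|\mathcal G|+2n$.*

*Proof.* Consider the system

$$0\le x\le x',\qquad\mu\ge0,\qquad\sum_{r\ni p}x'_r+\sum_{g\in\mathcal G}\mu_gg(p)=1\quad(p\in P).$$

Its projection $Q'$ is convex, downward closed, and contained in $Q(R)$. It contains the multiplicity vector of every shallow multiset, divided by $K+1$.

Given $x\in Q(R)$, take $\kappa$ copies of each $r$ and keep each copy independently with probability $x_r$. Discard the whole sample if it is not shallow. Conditioned on any one copy being kept, the sample is shallow with probability at least $1-\varepsilon/4$, by the Chernoff bound and a union bound over $P$. Taking expectations, $Q'$ contains a vector that is at least $\frac{(1-\varepsilon/4)\kappa}{K+1}x\ge(1-\varepsilon)x$. ∎

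Fatness is used only through the next lemma.

**Lemma 2.2.** *A disk of radius $O(a)$ meets $O(K)$ members of diameter at least $a$ of a shallow multiset.*

*Proof.* Shrink each such member to diameter $a$ about one of its points in the disk. By convexity the result is a subset of the member. It has area $\Omega(a^2)$ and lies in a fixed disk of radius $O(a)$, in which each point is covered at most $K$ times. ∎

## 3. Randomized comparisons inside an LP

### 3.1. A small cone for threshold functions

Let $T=\{0,\dots,N-1\}$ with $N\ge2$, and let $0<\eta\le1/2$. Fix a prime $q$ between $16\eta^{-1}\log_2^3N$ and twice that number. Write $\theta_s(t)=[t\le s]$, where brackets denote an indicator.

**Lemma 3.1.** *There is a cone $\mathcal K$, generated by $\Gamma=q^{O(\log(2+\log N/\log q))}$ nonnegative functions on $T$, and there are functions $F_s:T\to[0,1]$ for $s\in T$, such that:*

*(a) $F_{N-1}=1$, and $|F_s-\theta_s|\le\eta$ for all $s$;*

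*(b) $F_s$, $1-F_s$ and $F_s(1-F_{s'})$ lie in $\mathcal K$ for all $s,s'$;*

*(c) $\eta-F_s(1-F_{s'})\in\mathcal K$ whenever $s\le s'$.*

*Proof.* Let $h=\max\{1,\lceil\log_2\log_qN\rceil\}$ and $m=2^h$. Then $m\le2\log_2N$, so $2m^2h/q\le\eta$. Write $t$ in base $q$ as $t_1\cdots t_m$, most significant digit first. Put $t^{(i)}=(t_1,\dots,t_i,0,\dots,0)\in\mathbb F_q^m$.

*Fingerprints.* To *fold* a vector with halves $z',z''$ by $\lambda\in\mathbb F_q$ is to replace it with $z'+\lambda z''$. For a *seed* $\omega\in\mathbb F_q^h$, let $H_\omega(z)\in\mathbb F_q$ be the result of folding $z\in\mathbb F_q^m$ by $\omega_1,\dots,\omega_h$ in turn. This map is linear. At most one $\lambda$ folds a given nonzero vector to zero, so $\Pr_\omega[H_\omega(z)=0]\le h/q$ for $z\ne0$.

*The cone.* A *query* for the seed $\omega$ asks for one entry of some $t^{(i)}$ after some number $l\in\{0,\dots,h\}$ of folds. There are at most $2m(m+1)$ queries per seed. They include the digits of $t$ and the values $H_\omega(t^{(i)})$.

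For every pair of seeds, take all conjunctions of at most $2h+7$ statements "query = value" for these seeds. Their indicators generate $\mathcal K$, and there are $q^{O(h)}$ of them. A nonnegative function computed by a decision tree of depth $2h+7$ over the queries of two seeds lies in $\mathcal K$.

*The comparison tree.* Fix $s<N-1$ and $\omega$. Say that level $i$ *matches* if $H_\omega(t^{(i)})=H_\omega(s^{(i)})$. Level $0$ always matches.

- If level $m$ matches, accept. Put $a=m$ and $\pi=s_1\cdots s_m$.
- Otherwise, binary search for a matching level $a$ such that level $a+1$ does not match. By linearity, $t_{a+1}\ne s_{a+1}$. Query $t_{a+1}$, and accept if and only if $t_{a+1}<s_{a+1}$. Put $\pi=s_1\cdots s_at_{a+1}$.

This tree has depth at most $h+2$. If it accepts, every $m$-digit number beginning with $\pi$ is at most $s$. If it rejects, every such number exceeds $s$.

Let $F_s(t)$ be the acceptance probability over a uniform seed, and set $F_{N-1}=1$. The tree is correct unless some level $i$ matches while $t^{(i)}\ne s^{(i)}$. This has probability at most $mh/q$, which proves (a). Averaging over one seed, or two independent seeds, proves (b).

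*False matches are certifiably rare.* For $1\le j\le i\le m$, let $Z^{ij}_{s,\omega}$ indicate that level $i$ matches and $t_j\ne s_j$. We claim that

$$h/q-\mathbb E_\omega Z^{ij}_{s,\omega}\in\mathcal K.\tag{3.1}$$

Follow coordinate $j$ of $t^{(i)}-s^{(i)}$ through the folds. Let $Y_l$ indicate that the entry into which it has merged after $l$ folds is nonzero. Then $Z^{ij}_{s,\omega}=Y_0(1-Y_h)$. Hence

$$\sum_{l=1}^hY_{l-1}(1-Y_l)-Z^{ij}_{s,\omega}$$

is a nonnegative function of $h+1$ queries, and lies in $\mathcal K$.

Now fix $\omega_1,\dots,\omega_{l-1}$. The entry after fold $l$ is $z'+\omega_lz''$, where the scalars $z',z''$ are determined by two queries that do not involve $\omega_l$. If $Y_{l-1}=1$, they are not both zero. Thus $1/q-\mathbb E_{\omega_l}[Y_{l-1}(1-Y_l)]$ is a nonnegative function of two queries, and also lies in $\mathcal K$. Averaging and adding gives (3.1).

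*Inconsistent answers expose a false match.* Part (c) is trivial if $s'=N-1$, so let $s\le s'<N-1$. Run the tree for $(s,\omega)$ and then the tree for $(s',\omega')$. Call a leaf *bad* if the first accepts and the second rejects.

At a bad leaf, neither of the resulting strings $\pi,\pi'$ is a prefix of the other. So they differ at some position $j$, and we extend the tree by querying $t_j$. The answer disagrees with one of the strings, say $\pi$. Digit $a+1$ of $\pi$, if present, was read from $t$. Therefore $j\le a$, and $Z^{aj}_{s,\omega}=1$ throughout the new leaf. Assign the leaf to this function. The case of $\pi'$ is symmetric.

The extended tree has depth at most $2h+5$. Each function $Z$, minus the indicators of the leaves assigned to it, is nonnegative and can be computed in depth $2h+7$. Consequently

$$\sum_{j\le i}\big(Z^{ij}_{s,\omega}+Z^{ij}_{s',\omega'}\big)-[\text{the leaf is bad}]\in\mathcal K.$$

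The last term has mean $F_s(1-F_{s'})$ over the two seeds. Average, and add at most $2m^2$ instances of (3.1). Since $2m^2h/q\le\eta$ and $1\in\mathcal K$, this proves (c). ∎

### 3.2. Functions of bounded variation

Every $c:T\to\mathbb R$ has a unique expansion $c=\sum_sa_s\theta_s$. Define

$$\|c\|=\sum_s|a_s|,\qquad\widehat c=\sum_sa_sF_s.$$

Then $\|c\|$ is at most $\max|c|$ plus the total variation of $c$. The map $c\mapsto\widehat c$ is linear and fixes constants. Lemma 3.1(a,b) gives

$$|\widehat c-c|\le\eta\|c\|,\qquad\|c\|\pm\widehat c\in\mathcal K.\tag{3.2}$$

**Lemma 3.2.** *If $\sum_ic_id_i\ge0$ on $T$ and $\sum_i\|c_i\|\|d_i\|\le W$, then $\sum_i\widehat c_i\widehat d_i+2\eta W\in\mathcal K$.*

*Proof.* Let $f=\sum_ic_id_i$. For $s\le s'$ we have $\theta_s\theta_{s'}=\theta_s$, while $\eta\pm(F_sF_{s'}-F_s)\in\mathcal K$ by Lemma 3.1(b,c). Expanding the products gives $\|f\|\le W$ and

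$$\sum_i\widehat c_i\widehat d_i-\widehat f+\eta W\in\mathcal K.$$

Split the superlevel sets of $f$ into maximal intervals. This writes $f$ as a nonnegative combination of interval indicators. With $f(N)=0$, the intervals ending at $s$ have total coefficient $\max\{0,f(s)-f(s+1)\}$. Hence all the coefficients sum to at most $\|f\|$.

Each indicator is $\theta_{s'}$, or $\theta_{s'}-\theta_s$ with $s<s'$. We have $F_{s'}\in\mathcal K$ and

$$F_{s'}-F_s+\eta=F_{s'}(1-F_s)+\big(\eta-F_s(1-F_{s'})\big)\in\mathcal K.$$

So $\widehat f+\eta W\in\mathcal K$. Adding the two members of $\mathcal K$ proves the lemma. ∎

### 3.3. From the line to the plane

Write points as $(t,y)$. Identify $T$, in order, with a set of $N=n^2$ reals containing the abscissae of $P$. A function on $T$ is then also a function on $P$.

**Definition 3.1.** A *layout* consists of a family $\mathcal X$ of disjoint *blocks* $X\subseteq P$, a family $\mathcal A$ of functions on $P$ called *atoms*, and a subfamily $\mathcal A_X$ for each block. Each $\varphi\in\mathcal A_X$ has a *trace* $\varphi_X:T\to\mathbb R$ such that, for a constant $C\ge1$,

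$$\|\varphi_X\|\le C,\qquad|\varphi-\varphi_X|\le C\eta\ \text{ on }X.$$

The next lemma pays for blocks and atoms separately, even when every atom occurs in every block.

**Lemma 3.3.** *For every layout there are $(|\mathcal X|+2|\mathcal A|)\Gamma$ nonnegative functions on $P$ with the following property. Let $\beta\ge0$ and $c_\varphi:T\to\mathbb R$, for $\varphi\in\mathcal A$, be such that for every block $X$,*

$$\beta+\sum_{\varphi\in\mathcal A_X}c_\varphi\varphi_X\ge0\ \text{ on }T,\qquad\beta+\sum_{\varphi\in\mathcal A_X}\|c_\varphi\|\le A.$$

*Then the cone of these functions contains*

$$\sum_X1_X\Big(\beta+4C\eta A+\sum_{\varphi\in\mathcal A_X}\widehat c_\varphi\,\varphi\Big).$$

*Proof.* Let $U_\varphi$ be the union of the blocks $X$ with $\varphi\in\mathcal A_X$. Let $e_\varphi$ equal $\varphi-\widehat{\varphi_X}$ on each such block, and zero elsewhere. By (3.2), $|e_\varphi|\le2C\eta1_{U_\varphi}$. For each generator $g$ of $\mathcal K$, take the nonnegative functions

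$$1_Xg\qquad\text{and}\qquad(2C\eta1_{U_\varphi}\pm e_\varphi)g.$$

By Lemma 3.2, their cone contains

$$1_X\Big(\beta+2C\eta A+\sum_{\varphi\in\mathcal A_X}\widehat c_\varphi\,\widehat{\varphi_X}\Big).$$

By (3.2), it also contains

$$\tfrac12\sum_\pm(\|c_\varphi\|\pm\widehat c_\varphi)(2C\eta1_{U_\varphi}\pm e_\varphi)=2C\eta\|c_\varphi\|1_{U_\varphi}+\widehat c_\varphi e_\varphi.$$

Sum these over all blocks and atoms, and add suitable nonnegative multiples of the functions $1_X$. ∎

## 4. Small formulations for fat ranges

A range meets the vertical line at $t$ in a closed interval, possibly empty. As partial functions of $t$, the two endpoints are the *lower arc* and *upper arc* of the range. Every point of $P$ lies on an arc. *Vertical distance* is measured within a vertical line, and is infinite if that line misses the arc or range in question.

### 4.1. Ranges of comparable size

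We first prove the last sentence of Theorem 2.1. Assign each point of $P$ to an arc through it. This gives at most $2n$ blocks.

For the block of an arc $\gamma$, the atoms are the indicators $1_r$ of the ranges $r$ that meet the range of $\gamma$. The trace of $1_r$ is $[(t,\gamma(t))\in r]$, extended by zero. It is exact on the block and has norm $O(1)$ by Fact 2.1(i).

For shallow $S$, let the coefficient of $1_r$ be minus the multiplicity of $r$, and let $\beta=K$. Lemma 2.2 allows $A=O(K)$. By Lemma 3.3, a fixed cone with $O(n\Gamma)$ generators contains $K-u_S+4C\eta A$. Choose $\eta=1/(4CA)$ and apply Lemma 2.1. ∎

### 4.2. Smoothing the depth function

In the general case, fix an order of $R$ by nonincreasing diameter. For a lower arc $\gamma$, put $\sigma_\gamma=1$ and $\chi_\gamma=[y\ge\gamma(t)]$. For an upper arc, put $\sigma_\gamma=-1$ and $\chi_\gamma=[y>\gamma(t)]$. Set $\chi_\gamma=0$ where $\gamma(t)$ is undefined. The two terms $\sigma_\gamma\chi_\gamma$ of a range sum to its indicator.

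Fix a shallow $S$ and put $k=K+1$. List the arcs of its members in order, treating copies separately and following each lower arc immediately by its upper arc. Let $f_{<\gamma}$ and $f_{\le\gamma}$ be the partial sums of the terms $\sigma\chi$ just before and just after $\gamma$. They take values in $[0,k]$.

For $f:\mathbb R^2\to[0,k]$ and $w>0$, define the Lipschitz envelope

$$M_wf(t,y)=\sup_z\big(f(t,z)-k|z-y|/w\big),$$

and put $M_0f=f$. The envelope is nondecreasing in $w$ and lies between $f$ and $\sup f$. For $w>0$ it is $(k/w)$-Lipschitz in $y$, and only $|z-y|<w$ matters in the supremum. Define

$$E_{\gamma,w}=M_wf_{\le\gamma}-M_wf_{<\gamma}.$$

These functions telescope over any prefix of the list. Moreover,

$$E_{\gamma,w}=\sigma_\gamma\chi_\gamma\quad\text{at vertical distance at least }w\text{ from }\gamma.\tag{4.1}$$

We now approximate $E_{\gamma,w}$ using atoms that do not depend on $S$. Fix an integer $\nu\ge2$, to be chosen later, and put $\eta=\nu^{-2}$. Let $\gamma$ be an arc of $r$, and let $0<w\le\operatorname{diam}(r)$. For integers $-\nu\le i<\nu$, define a *ramp* and its coefficient by

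$$\rho_{\gamma,w,i}(t,y)=\min\{1,\max\{0,\nu(y-\gamma(t))/w-i\}\},$$

$$c_{\gamma,w,i}(t)=E_{\gamma,w}\big(t,\gamma(t)+(i+1)w/\nu\big)-E_{\gamma,w}\big(t,\gamma(t)+iw/\nu\big).$$

Where $\gamma(t)$ is undefined, the ramp is $0$ and the coefficient is $\sigma_\gamma/(2\nu)$. Put

$$G_{\gamma,w}=\sum_ic_{\gamma,w,i}\,\rho_{\gamma,w,i},\qquad\widehat G_{\gamma,w}=\sum_i\widehat c_{\gamma,w,i}\,\rho_{\gamma,w,i}.$$

If $w=0$ or $w>\operatorname{diam}(r)$, put $G_{\gamma,w}=\widehat G_{\gamma,w}=\sigma_\gamma\chi_\gamma$.

**Lemma 4.1.** *Let $\gamma$ be an arc of a member $r$ of $S$.*

*(a) $\widehat G_{\gamma,w}=\sigma_\gamma\chi_\gamma$ at all points of $P$ at vertical distance at least $w$ from $\gamma$.*

*(b) If $w\le\operatorname{diam}(r)$, then $|G_{\gamma,w}-E_{\gamma,w}|\le2k/\nu$ everywhere.*

*(c) If $0<w\le\operatorname{diam}(r)$, then $\|c_{\gamma,w,i}\|\le k^{O(1)}$.*

*Proof.* We may assume $0<w\le\operatorname{diam}(r)$. By (4.1), $\sum_ic_{\gamma,w,i}$ is the constant $\sigma_\gamma$. So is $\sum_i\widehat c_{\gamma,w,i}$, by linearity. At the points in (a), every ramp equals $\chi_\gamma$. This proves (a).

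Within vertical distance $w$ of $\gamma$, the function $G_{\gamma,w}$ linearly interpolates the $(2k/w)$-Lipschitz function $E_{\gamma,w}$ at spacing $w/\nu$. Elsewhere the two agree. This proves (b).

For (c), it suffices to bound the variation of $t\mapsto M_wf(t,\gamma(t)+o)$, where $|o|\le w$ and $f\in\{f_{<\gamma},f_{\le\gamma}\}$. Earlier members farther than $2w$ from $r$ do not affect this function, so discard them. All earlier members are at least as large as $r$. By Lemma 2.2, $O(k)$ arcs remain.

By Fact 2.1(i), the domain of $\gamma$ splits into $O(k^2)$ intervals on each of which the same arcs are defined, and these arcs and $\gamma+o$ have a fixed weak order. On each interval, our function is the maximum of a constant and $O(k)$ functions of the form

$$\text{constant}-k|\gamma'(t)-\gamma(t)-o|/w.$$

Applying Fact 2.1(i) to these functions and their differences leaves $k^{O(1)}$ monotone pieces in total. All values lie in $[0,k]$, so the variation is $k^{O(1)}$. ∎

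### 4.3. Certifying one scale

Choose $w_0>0$ smaller than every diameter and every nonzero vertical distance from a point of $P$ to an arc. Put $w_j=2^jw_0$ for $j\ge0$, and $w_{-1}=0$. Choose $J$ so that $w_J$ exceeds every diameter. By Fact 2.1(ii), we can take $J=O(L)$.

The *level* $\ell(p)$ of $p\in P$ is the largest $j\ge0$ such that every range within vertical distance $w_j$ of $p$ has diameter at least $w_j$. This property then holds for all smaller $j$ as well. Since $p$ lies in some range, $0\le\ell(p)<J$. Levels do not depend on $S$.

Let $\Phi_j=\sum_\gamma\widehat G_{\gamma,w_j}$, summed over the arcs of $S$. Then $\Phi_{-1}=u_S$, and on $P$ we have the exact identity

$$K-u_S=\sum_{j=0}^{J-1}[\ell\ge j]\,(\Phi_j-\Phi_{j-1})+\sum_{j=0}^{J-1}[\ell=j]\,(K-\Phi_j).\tag{4.2}$$

**Lemma 4.2.** *There is a number $\xi=k^{O(1)}/\nu$ with the following property. For each of the $2J$ terms on the right of (4.2), there are $O(n\nu^3\Gamma)$ nonnegative functions, independent of $S$, whose cone contains that term plus $\xi$.*

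*Proof.* Put $w=w_j$. We build a layout in which each block $X$ has a *guide* curve and a set of ranges $R_X$. The trace of an atom is its restriction to the guide, extended by zero. It has norm $O(1)$ by Fact 2.1(i).

Write $S_X$ for the arcs of those members of $S$ that lie in $R_X$. Copies of a range share their atoms, and we add their coefficients. Besides the functions of Lemma 3.3, we include the constant $1$ and the indicator of the points in no block. These let us raise the additive error to the same constant $\xi$ on all of $P$.

**The term $[\ell\ge j](\Phi_j-\Phi_{j-1})$.** Let $p=(t,y)$ have level at least $j$. If no arc of $R$ is within vertical distance $w$ of $p$, the term vanishes at $p$ by Lemma 4.1(a), and $p$ joins no block.

Otherwise, let $r^*$ be the last range of $R$ with such an arc, and fix such an arc $\gamma^*$. Since $\ell(p)\ge j$, we have $\operatorname{diam}(r^*)\ge w$. Round $y-\gamma^*(t)$ toward zero to a multiple $o$ of $w/\nu^3$, and put $p$ in the block labeled $(\gamma^*,o)$. There are $O(n\nu^3)$ blocks.

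The guide of this block $X$ is $\gamma^*+o$. Let $R_X$ consist of the ranges no later than $r^*$ that are within Euclidean distance $2w$ of $r^*$. Lemma 2.2 gives $|S_X|=O(k)$.

The atoms of $X$ are the ramps of the arcs of $R_X$ at scales $w_j$ and $w_{j-1}$. When $j=0$, the functions $\chi_\gamma$ replace the latter ramps. For $j\ge1$ the atoms are $(2\nu/w)$-Lipschitz in $y$, so their traces have error at most $2\eta$ on $X$. For $j=0$ the choice of $w_0$ puts $X$ on its guide, and the traces are exact.

Every arc of a range outside $R_X$ is at vertical distance more than $w$ from each point of $X$. For ranges after $r^*$, this follows from the choice of $r^*$. For the others, it follows from the triangle inequality. By Lemma 4.1(a),

$$\Phi_j-\Phi_{j-1}=\sum_{\gamma\in S_X}\big(\widehat G_{\gamma,w_j}-\widehat G_{\gamma,w_{j-1}}\big)\quad\text{on }X.$$

The right side has the form $\sum_{\varphi\in\mathcal A_X}\widehat c_\varphi\varphi$, with coefficients $c_\varphi$ that do not depend on $X$. By Lemma 4.1(c), their norms sum to at most $\nu k^{O(1)}$.

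It remains to check the inequality for the traces. At a point of the guide,

$$\sum_{\varphi\in\mathcal A_X}c_\varphi\varphi_X=\sum_{\gamma\in S_X}\big(G_{\gamma,w_j}-G_{\gamma,w_{j-1}}\big).$$

Replacing $G$ by $E$ changes this by $O(k^2/\nu)$. By (4.1), we may then extend the sum to all members of $S$ no later than $r^*$, because the added arcs are farther than $w$ from the guide. The extended sum telescopes to $M_{w_j}f-M_{w_{j-1}}f\ge0$, where $f$ is the depth function of those members. Outside the domain of the guide, all traces vanish.

Thus Lemma 3.3 applies with $\beta=O(k^2/\nu)$ and $A=\nu k^{O(1)}$. There are $O(n\nu)$ atoms, and the additive error is $\beta+4C\eta A=k^{O(1)}/\nu$.

**The term $[\ell=j](K-\Phi_j)$.** A point of level $j$ is within distance $2w$ of a range of diameter less than $2w$. All such points therefore lie in $O(n)$ cells of a square grid of side $w$. Cut each of these cells into $\nu^3$ equal horizontal slices. The points of level $j$ in a slice form a block $X$, whose guide is the bottom side of the slice.

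Let $R_X$ consist of the ranges of diameter at least $w$ that are within distance $w$ of the cell. Again $|S_X|=O(k)$. The atoms of $X$ are the ramps of the arcs of $R_X$ at scale $w$. Their traces have error at most $\eta$.

A range outside $R_X$ is at vertical distance more than $w$ from each $p\in X$. For a range of diameter less than $w$, this holds because $\ell(p)=j$. By Lemma 4.1(a), the two arcs of such a range $r$ together contribute $1_r(p)=0$ to $\Phi_j(p)$. Hence

$$K-\Phi_j=K-\sum_{\gamma\in S_X}\widehat G_{\gamma,w}\quad\text{on }X.$$

On the guide, (4.1) similarly lets us extend $\sum_{\gamma\in S_X}E_{\gamma,w}$ to all members of $S$ of diameter at least $w$. These form a prefix of the order. If $f$ is their depth function, the sum equals $M_wf\le K$.

By Lemma 4.1(b,c), Lemma 3.3 applies with the coefficients $-c_{\gamma,w,i}$, with $\beta=K+O(k^2/\nu)$, and with $A=\nu k^{O(1)}$. The additive error is again $k^{O(1)}/\nu$. ∎

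### 4.4. Putting together the formulation

*Proof of Theorem 2.1.* Both $J$ and $k$ are at most $\Lambda^{O(1)}$. Choose $\nu$ with $\Lambda\le\nu\le\Lambda^{O(1)}$ and $2J\xi\le1$. Collect the functions of Lemma 4.2 for all $2J$ terms. By (4.2), their cone contains $K+1-u_S$ for every shallow $S$.

Lemma 2.1 now gives $\mathrm{xc}_\varepsilon(R)=O(Jn\nu^3\Gamma)$. Since $N=n^2$ and $\Lambda\le q\le\Lambda^{O(1)}$, Lemma 3.1 gives $\Gamma=\Lambda^{O(\log(2+\log n/\log\Lambda))}$. This is the stated bound.

Finally, write $\Lambda=n^\tau$. The bound is $n^{1+O(\tau\log(2+1/\tau))}$, which is $n^{1+o(1)}$ when $\tau\to0$. ∎

## 5. Lower bounds via digit projections

Suppose an $\varepsilon$-formulation has size $s$. By Farkas' lemma, each constraint of $Q(R)$ is a nonnegative combination of its inequalities and of $1\ge0$, modulo its equations. Hence the matrix

$$\Big(1-(1-\varepsilon)\sum_{r\ni p}x_r\Big)_{p\in\mathbb R^2,\ x\in Q(R)}\tag{5.1}$$

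is a sum of $s+1$ nonnegative matrices of rank at most one [1, 8].

### 5.1. A hard matrix

For a finite set $V$, a subset $I\subseteq V$ and $b\in\{0,1\}^V$, put $f(I,b)=(1-\sum_{v\in I}b_v)^2$. The following is a version of the argument in [12], with the parameters that we need.

**Lemma 5.1.** *Fix $d\ge2$, and let $\mathcal I$ be a family of $d$-subsets of $V$. Suppose that $F(I,b)=\sum_{i=1}^s\lambda_i(I)\beta_i(b)$ with nonnegative factors, and that $f\le F\le f+1/(2d)$ on $\mathcal I\times\{0,1\}^V$. Then $|\mathcal I|=O_d(s\log^d(2s))$.*

*Proof.* Discard zero terms and scale each $\beta_i$ to have mean $1$. It is then the density of a distribution $\mu_i$ with respect to the uniform one. Since $F\le d^2$, we have $\sum_i\lambda_i(I)\le d^2$.

Put $\theta=2^{-d-3}/d^2$. Call $i$ *flat* if $\max\beta_i\le sd^2/\theta$. For every $I$, the indices that are not flat have total coefficient $\sum\lambda_i(I)\le\theta$.

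Fix a flat $i$, and let $H$ denote entropy in bits under $\mu_i$. The deficiency $|U|-H(b_U)$ is nondecreasing in $U\subseteq V$ and is at most $\Delta=\log_2(sd^2/\theta)$. Start with $U_i=\emptyset$. While some $I\in\mathcal I$ and $v\in I\setminus U_i$ satisfy

$$H(b_v\mid b_{I\setminus\{v\}})<1-\theta^2,$$

add $I$ to $U_i$. Adding $v$ last shows that each step raises the deficiency by more than $\theta^2$. Hence $|U_i|\le d\Delta/\theta^2$ at the end.

Suppose that some $I\in\mathcal I$ is contained in no $U_i$. For each flat $i$, pick $v\in I\setminus U_i$. By Pinsker's inequality, replacing $b_v$ with an independent uniform bit changes the law of $b_I$ by at most $\theta$ in total variation. Therefore

$$\mu_i(|b_I|=0)\le\mu_i(|b_I|=1)+2\theta.$$

Multiply by $\lambda_i(I)$, sum, and account for the indices that are not flat. For uniform $b$, we obtain

$$2^{-d}\le\mathbb E\big[F\cdot[|b_I|=0]\big]\le\mathbb E\big[F\cdot[|b_I|=1]\big]+2\theta d^2+\theta\le2^{-d-1}+2^{-d-2}+\theta.$$

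This is a contradiction. So every $I$ lies in some $U_i$, and $|\mathcal I|\le s(d\Delta/\theta^2)^d$. ∎

### 5.2. Realizing the matrix in the plane

Fix a constant integer $g>4/\delta$. Put $m=g^2(g+1)$ and $m'=m+g(g+1)$.

For an integer $B\ge2$, consider pairs $(p_1,p_2)$ of $m$-digit numbers in base $2B$, with positions numbered from $0$ at the least significant end. Let $\Pi$ consist of the pairs in which

- all digits are less than $B$,
- the digits of $p_1$ at multiples of $g$ are zero, and
- the digits of $p_2$ at multiples of $g+1$ are zero.

The number $d$ of free digits satisfies $(2-4/g)m'\le d\le2m'$, and $|\Pi|=B^d$. Let $\mathcal L$ consist of the linear forms $p_1$, $p_2$, and $p_1+(2B)^ep_2$ for $0\le e<g(g+1)$.

**Lemma 5.2.** *For any two free digits, there is a form in $\mathcal L$ whose value determines both of them on $\Pi$.*

*Proof.* This is clear if they belong to the same coordinate. Otherwise, consider digit $i$ of $p_1$ and digit $j$ of $p_2$. By the Chinese remainder theorem, choose $e$ with $e\equiv i\pmod{g+1}$ and $e\equiv-j\pmod g$. No carries occur in $p_1+(2B)^ep_2$. The two digits appear at positions $i$ and $j+e$, and each is added to a zero. ∎

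Take all lines $\{\lambda=c\}$ with $\lambda\in\mathcal L$ and $c\in\lambda(\Pi)$. There are $n_0=O(B^{m'})$ of them.

Let $V=\{1,\dots,d\}\times\{0,\dots,B-1\}$. The free digits of $p\in\Pi$ define a $d$-set $I(p)\subseteq V$. Given $b\in\{0,1\}^V$, expand

$$f(I(p),b)=1-\sum_{v\in I(p)}b_v+2\sum_{\{v,v'\}\subseteq I(p)}b_vb_{v'},$$

where the last sum is over pairs of distinct elements. Assign each term to a form that determines its digits. This gives functions $\psi_\lambda$, depending on $b$, with

$$f(I(p),b)=\sum_{\lambda\in\mathcal L}\psi_\lambda(\lambda(p)),\qquad\sum_{\lambda\in\mathcal L}\max|\psi_\lambda|\le W:=d^2+1.$$

Give the line $\{\lambda=c\}$ the weight $W-\psi_\lambda(c)\in[0,2W]$, and put $Z_0=|\mathcal L|W$.

A point that lies on a line of every form belongs to $\Pi$, because $\Pi$ is a product set. Its total weight is $Z_0-f(I(p),b)$. Every other point has total weight at most $(|\mathcal L|-1)W+W=Z_0$.

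*Proof of Theorem 2.2(b).* Choose $B$ with $B^{m'}=\Theta(n)$ and $n_0\le n$. Clip the lines to segments that retain their points of $\Pi$, and add segments of weight zero to obtain $n$ in all.

For every $b$, the weights divided by $Z_0$ form a point of $Q(R)$. The corresponding entries of (5.1) at $p\in\Pi$, multiplied by $Z_0/(1-\varepsilon)$, equal

$$f(I(p),b)+\frac{\varepsilon Z_0}{1-\varepsilon}.$$

Since $Z_0$ is a constant, Lemma 5.1 applies for a small enough constant $\varepsilon=\varepsilon_0$. The size is therefore $\Omega(B^d/\log^dn)=\Omega(n^{2-\delta})$. ∎

*Proof of Theorem 2.2(a).* Put $\tau=(2B)^{-g(g+1)}/4$ and $\Sigma=[0,(2B)^m]^2$. Replace each line $\{\lambda=c\}$ by two disks $D^+,D^-$ with

$$\Sigma\cap\{\lambda\ge c\}\subseteq D^+\subseteq\{\lambda\ge c-\tau\},\qquad\Sigma\cap\{\lambda\le c\}\subseteq D^-\subseteq\{\lambda\le c+\tau\}.$$

Disks of a large common radius $B^{O(1)}$, tangent near $\Sigma$ to the lines $\lambda=c\mp\tau/2$, satisfy these inclusions with a margin of $B^{-O(1)}$. We can therefore round their centers to $O(\log B)$ bits.

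Give both disks the weight of their line. Add one more congruent disk containing $\Sigma$. Its weight is $2Wn_0$ minus the total weight of the lines.

The total weight at any point is now at most $2Wn_0$ plus the weight of those lines whose two disks both contain the point. Equality holds on $\Pi$, where these are exactly the lines through the point.

At any point there is at most one such line per form. If there is one for every form, they all pass through a common point of $\Pi$, because their right-hand sides are integers and $\tau(2+(2B)^e)<1$. Hence the total weight is everywhere at most

$$Z=2Wn_0+Z_0=O(B^{m'}),$$

and it equals $Z-f(I(p),b)$ on $\Pi$. The number $Z$ does not depend on $b$.

Let $a=\min\{n,1/\varepsilon\}$. If $a$ is bounded by a constant, the claim follows from $\mathrm{xc}_\varepsilon\ge n$. Otherwise, choose $B$ so that $B^{m'}=\Theta(a)$, $2n_0+1\le n$, and $\varepsilon Z/(1-\varepsilon)\le1/(2d)$.

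Take $\lfloor n/(2n_0+1)\rfloor$ disjoint translates of the construction, each with its own copy of $V$. Pad with disks of weight zero, and scale to integer coordinates of $O(\log n)$ bits. As in part (b), with $Z$ in place of $Z_0$, Lemma 5.1 applies to the sets $I(p)$ of all the translates together. Their number is

$$\Omega\big(nB^{d-m'}\big)=\Omega\big(na^{1-\delta}\big).$$

The claim follows with $C=d$. ∎

### 5.3. Formulations without auxiliary variables

*Proof of Proposition 2.1.* Let $m=\lfloor n/4\rfloor$. For $a,b\in\{1,\dots,m\}$ and $c\in\{2,\dots,2m\}$, take large congruent disks inside the halfplanes

$$p_1\ge a-\tfrac1{10},\qquad p_2\ge b-\tfrac1{10},\qquad p_1+p_2\le c+\tfrac1{10}.$$

Choose each disk to contain all points of $\{1,\dots,m\}^2$ in its halfplane, and pad the family to $n$ disks. The three disks indexed by $a$, $b$ and $a+b$ contain $(a,b)$. All their common points are within $\ell_\infty$-distance $1/5$ of it.

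Let $x^{ab}$ give weight $\frac25(1-\varepsilon)$ to these three disks and zero to the rest. Since $\varepsilon<1/6$, this vector lies outside $Q(R)$, and so it violates an inequality of the formulation.

No point of the plane lies in all the disks of two different triples. Hence the midpoint of two different vectors $x^{ab}$ lies in $(1-\varepsilon)Q(R)$, and is feasible. No inequality can therefore be violated by two of these $m^2$ vectors. ∎
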